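# When Does Ignoring a Common Factor Understate Risk? Dimension-Free Quantile Comparisons for Portfolios with Nonnegative Loadings

Claude

*Autonomous unpublished manuscript*

The effect of a latent factor in a Gaussian copula input model can be measured by deleting the factor, keeping the marginal distributions, and recording the change in an output quantile. One expects the deletion to make risk look smaller, but quantiles need not be monotone in correlation. We ask at which levels the expected sign can be guaranteed. We consider portfolios with positive weights and nonnegative latent correlations, and marginals $F$ for which $\log (F^{-1}\circ\Phi)'$ is $\kappa$-Lipschitz. We prove that if $|\Phi^{-1}(p)|\ge 13\kappa$, then reducing correlations can only raise a lower $p$-quantile and only reduce an upper one. This holds for every dimension, all such weights and any number of factors. The constant 13 cannot be replaced by a number below 3, and the best constant is exactly 3 when $\kappa$ is below a universal constant. For lognormal marginals with volatilities at most $\kappa$, the exact upper-tail threshold is $\Phi(2\kappa)$ for every $\kappa$. No lower-tail level is safe if negative correlations or $\kappa=\infty$ are allowed.

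CCS Concepts: • **Mathematics of computing** → *Probability and statistics;* • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Gaussian copula, factor model, value-at-risk, Slepian's inequality, Gaussian isoperimetry

## 1 INTRODUCTION

Large stochastic systems are often driven by inputs that share a few latent factors, and a decision maker wants to know what each factor contributes to risk. Xie, Li and Zhang [15] proposed a direct measurement. They set one column of the loading matrix of a Gaussian copula to zero, leave the marginals unchanged, and simulate the change in an output quantile. For a diversified portfolio of ten Gumbel returns, they found that deleting any factor raised the 5% and 10% quantiles.

It is natural to ask whether this sign is forced. With normal marginals, positive weights and nonnegative loadings, it is forced at every level below the median, because only the variance changes. With other marginals it is not, and the hazards of reasoning from correlation to value-at-risk are well known [5]. The levels at which the sign is wrong could conceivably move farther into the tails as the portfolio grows or its weights become uneven.

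Classical comparison results do not settle this. Slepian's inequality [12] orders orthant probabilities, and therefore quantiles of maxima and minima. The supermodular ordering of normal vectors [10] orders convex functions of a sum, and therefore conditional value-at-risk. The indicator that a sum lies below a threshold is not supermodular.

Sharper information is available in the extreme tails. Tail asymptotics for correlated lognormal sums are given in [1, 8]. The influence of dependence on value-at-risk for heavy-tailed sums is studied in [4, 7]. These results let the level tend to zero or one for a fixed portfolio, so they give no level that works for all portfolios.

The closest nonasymptotic work that we know concerns independent gamma variables with varying weights. Bock et al. [2] locate the crossings of the resulting distribution functions, and Yu [16] determines when the crossing is unique. As in that work, we reduce the comparison to the sign of the derivative of a tilted density. With dependent inputs, this derivative is a weighted integral of the Gaussian mean curvature of a level set. Kolesnikov and Milman [9] bound such integrals from above for convex sets, using Ehrhard's inequality [6]. We need a lower bound, for sets that need not be convex.

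The contributions are as follows. Throughout, weights are positive, latent correlations are nonnegative, and $\kappa$ bounds a shape index of the marginals defined in Section 2.

- We show that wrong-way effects are confined to the band $|\Phi^{-1}(p)|<13\kappa$, whatever the size of the system. To our knowledge, this is the first such guarantee for a nonparametric class of marginals under a Gaussian copula.
- We show that the half-width of the band is at least $3\kappa$, and equals $3\kappa$ for all sufficiently small $\kappa$.
- For lognormal marginals, we find the exact upper threshold for every $\kappa$ and the exact lower threshold for small $\kappa$.
- For right-skewed marginals with $\kappa\le0.38$, we show that every level up to 5% is safe. The Gumbel index is numerically 0.377, so this accounts for the sign observed at 5% in [15]. Our constants do not reach their 10% level.

Section 2 formulates the problem, and Section 3 states the comparison theorems. Section 4 applies them to factor effects. Section 5 gives examples showing sharpness and the need for the assumptions, and Section 6 concludes. The remaining proofs are in the Appendix.

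## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $Z\sim\mathcal N_d(0,C)$, where $C$ is a correlation matrix. Given marginals $F_1,\dots,F_d$ and weights $\theta_j>0$, the output is
$$Y=\sum_{j=1}^d\theta_jX_j=\sum_{j=1}^d f_j(Z_j),\qquad X_j=F_j^{-1}(\Phi(Z_j)),\quad f_j=\theta_j\,F_j^{-1}\circ\Phi .$$
Denote its $p$-quantile by $q_p(C)$.

For a marginal $F$, put $f=F^{-1}\circ\Phi$. The *shape index* of $F$ is the Lipschitz constant of $\log f'$, which is $\sup|f''/f'|$ for smooth $f$. It is infinite unless $f$ is continuously differentiable with $f'>0$. The index does not depend on location or scale. It equals 0 for a normal distribution and $\sigma$ for a lognormal distribution of volatility (log-standard deviation) $\sigma$. For the Johnson $S_U$ and $S_B$ distributions with shape parameter $\delta$, it equals $1/\delta$. Following van Zwet [14], we call $F$ *right-skewed* if $f$ is convex.

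For $\kappa>0$ we consider three nested classes:

- $\mathcal A_\kappa$, all marginals of index at most $\kappa$;
- $\mathcal R_\kappa$, the right-skewed members of $\mathcal A_\kappa$;
- $\mathcal L_\kappa$, the lognormal distributions of volatility at most $\kappa$.

We compare two correlation matrices under the following condition.

(A) $0\le C'_{ij}\le C_{ij}$ for all $i,j$.

The weaker dependence $C'$ understates risk in the lower or upper tail if, respectively,
$$\text{(L)}\quad q_p(C')\ge q_p(C),\qquad\qquad \text{(U)}\quad q_p(C')\le q_p(C).$$
For a class $\mathcal F$, let $s_-(\mathcal F)$ be the least $s\ge0$ such that (L) holds whenever $p\le\Phi(-s)$. Here (L) must hold for every $d$, all positive weights, all marginals in $\mathcal F$, and all pairs satisfying (A). Define $s_+(\mathcal F)$ in the same way from (U) and $p\ge\Phi(s)$. *The problem is to decide whether these thresholds are finite, and to find them.*

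Our approach has two steps. We first express the sensitivity to one correlation as the average Gaussian mean curvature of the surface $\{Y=t\}$, minus a term of size at most $3\kappa$. We then show that this average is large whenever $\{Y\le t\}$ has small probability.

## 3 QUANTILE COMPARISON FOR CORRELATED INPUTS

Sections 3.1 and 3.2 carry out these two steps. Sections 3.3 and 3.4 give the resulting thresholds.

### 3.1 Sensitivity to a Single Correlation

Call the model *regular* if $C$ is positive definite and each $\log f_j'$ is smooth, with bounded derivatives of every positive order. Section 7.1 shows that it suffices to treat regular models.

Let $\ell_1,\dots,\ell_d$ be the rows of $C^{1/2}$, so that $\ell_i\cdot\ell_j=C_{ij}$. We regard $Y(x)=\sum_jf_j(\ell_j\cdot x)$ as a function on $\mathbb R^d$ with the standard Gaussian measure $\gamma$. For $t$ in the range of $Y$, set
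$$K=\{Y\le t\},\qquad G(t)=\gamma(K),\qquad n=\frac{\nabla Y}{|\nabla Y|},\qquad S=\frac{\nabla^2Y}{|\nabla Y|}.$$
The Gaussian divergence of a vector field $V$ is $DV=\operatorname{div}V-x\cdot V$. The Gaussian mean curvature of the level sets of $Y$ is $H=Dn$.

Integrals over $K$ are taken with respect to $\gamma$. Integrals over $\partial K$ use surface measure multiplied by the Gaussian density. We write $\|\cdot\|$ for the Frobenius norm, and $\nabla n=(I-nn^\top)S$ for the Jacobian matrix of $n$.

**Lemma 3.1.** *In a regular model, let $\omega=1$, or let $\omega=f_i'(\ell_i\cdot x)f_j'(\ell_j\cdot x)$ with $i\ne j$. Put $M(t)=\int_K\omega$. Then*
$$M''(t)=\int_{\partial K}w\,(H-\tau),\qquad w=\frac{\omega}{|\nabla Y|^2},\quad \tau=n\cdot Sn-n\cdot\nabla\log\omega. \tag{1}$$
*For the second choice of $\omega$, we have $\partial G(t)/\partial C_{ij}=M''(t)$.*

### 3.2 A Lower Bound for Gaussian Mean Curvature

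A half-space of probability $\Phi(-s)$ has $H=s$ on its boundary. The next lemma bounds how far a weighted average of $H$ can fall below this value.

For $x\in K$, let $r(x)$ be the distance to $\partial K$, and let $m(x)$ be the value of $n$ at the nearest point of $\partial K$. Almost everywhere, this point is unique and $\nabla r=-m$.

**Lemma 3.2.** *In a regular model, suppose that $\gamma(K)\le\Phi(-s)$ with $s\ge0$, and let $a\ge0$. Let $w>0$ be any locally Lipschitz function on $K$ such that $w$ and $g=\nabla\log w$ grow at most exponentially. Put $\zeta=a+r$ and $u=\zeta g-m$. Then*
$$\int_{\partial K}w\,(H-a)\ \ge\ \int_K w\,[(s-a)\zeta-R], \tag{2}$$
*where*
$$R=|u|+u\cdot n+\tfrac12|n-m|^2+\tfrac14|g|^2+\|\nabla n\|^2 .$$

The dimension does not appear in (2). The remainder $R$ vanishes when $n$ and $w$ are constant.

### 3.3 Thresholds for General Marginals

Nonnegative correlations imply $\|S\|\le\kappa$ in every dimension; see (4) below. This controls $R$ and leads to the main result.

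**Theorem 3.3.** *(i) For every $\kappa>0$,*
$$3\kappa\le s_-(\mathcal A_\kappa)=s_+(\mathcal A_\kappa)\le13\kappa .$$
*(ii) There is a universal constant $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$,*
$$s_-(\mathcal A_\kappa)=s_+(\mathcal A_\kappa)=3\kappa .$$

Part (ii) has no error term, for the following reason. The term $\tau$ can be close to $3\kappa$ only when the vectors $\ell_j$ that matter are nearly parallel. In that case $K$ is close to a half-space, and Lemma 3.2 loses little. We measure the departure from parallelism by a function $\beta$. It reduces $\tau$ by order $\kappa\beta$, while the loss of curvature has order at most $\kappa^2\beta$. The resulting $\kappa_0$ is small, and we have not optimized it.

### 3.4 Thresholds for Skewed Marginals

When all marginals are skewed in the same direction, the two tails behave differently. The constant $\kappa_0$ below is that of Theorem 3.3.

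**Theorem 3.4.** *(i) There is a universal constant $c_0$ such that, for $0<\kappa\le\kappa_0$,*
$$\kappa\le s_-(\mathcal R_\kappa)\le\kappa+c_0\kappa^2,\qquad 2\kappa\le s_+(\mathcal R_\kappa)\le2\kappa+c_0\kappa^2 .$$
*(ii) We have $s_-(\mathcal R_{0.38})\le1.64$. In particular, under (A), inequality (L) holds for this class at every $p\le0.05$.*

**Theorem 3.5.** *(i) For every $\kappa>0$, $s_+(\mathcal L_\kappa)=2\kappa$. For this class and $p\ge\Phi(2\kappa)$, inequality (U) requires only $C'_{ij}\le C_{ij}$, and the entries may be negative.*

*(ii) For every $\kappa>0$, $\kappa\le s_-(\mathcal L_\kappa)\le3\kappa$. If $\kappa\le\kappa_0$, then $s_-(\mathcal L_\kappa)=\kappa$.*

## 4 FACTOR EFFECTS FOR DECISION MAKING

Suppose that $C_{ij}=\sum_{h=1}^k\lambda_{ih}\lambda_{jh}$ for $i\ne j$, where $\sum_h\lambda_{jh}^2\le1$. For a set $B$ of retained factors, let $C_B$ be the correlation matrix obtained by summing only over $h\in B$. At a given input model, the effects estimated in [15] are
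$$\Delta q_{-h}=q_p(C_{\{1,\dots,k\}\setminus\{h\}})-q_p(C),\qquad \Delta q_0=q_p(I)-q_p(C).$$
If the loadings are nonnegative and $B'\subset B$, then $C_{B'}$ and $C_B$ satisfy (A). This gives the following consequence.

**Corollary 4.1.** *Suppose that the weights are positive, the loadings are nonnegative, and the marginals belong to $\mathcal F\in\{\mathcal A_\kappa,\mathcal R_\kappa,\mathcal L_\kappa\}$. If $p\le\Phi(-s_-(\mathcal F))$, then $q_p(C_B)$ is nonincreasing in $B$. In particular,*
$$0\le\Delta q_{-h}\le\Delta q_0\quad\text{for every }h.$$
*The inequalities are reversed if $p\ge\Phi(s_+(\mathcal F))$.*

At these levels, factor effects cannot cancel. If deleting the whole correlation has a negligible effect, then so does deleting any set of factors.

The example in [15] has nonnegative loadings and Gumbel marginals. For the Gumbel distribution, $f(z)=-\log(-\log\Phi(z))$, and
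$$y(z):=\frac{f''(z)}{f'(z)}=-z-\frac{\varphi(z)}{\Phi(z)}\Big(1+\frac1{\log\Phi(z)}\Big).$$
This function tends to zero at $\pm\infty$. It satisfies $y'=f'y-\operatorname{Var}(Z_1\mid Z_1\le z)$. If it were ever nonpositive, it would decrease strictly from then on and could not tend to zero. Hence the Gumbel distribution is right-skewed.

Numerical evaluation of this explicit function gives $\max y\approx0.377$, attained near $z=1$. None of the theorems depends on this evaluation. With it, Theorem 3.4(ii) shows that all true factor effects at the 5% level in [15] are nonnegative, including the two whose credible intervals contain zero. The same holds for any number of Gumbel inputs with positive weights and nonnegative loadings.

## 5 ANALYTICAL EXAMPLES

Section 5.1 proves all the lower bounds on thresholds stated in Section 3. Section 5.2 shows what happens without the assumptions.

### 5.1 Sharpness of the Thresholds

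Take $d=3$, $X_j=e^{\kappa_jZ_j}/\kappa_j$ with $\kappa_j\neq0$, and weights $(\varepsilon,\varepsilon,1)$. Let all correlations equal $\rho$, and take $(i,j)=(1,2)$ in Lemma 3.1.

In the limit $\varepsilon=0$, $\rho=1$, the function $\varepsilon^{-2}M'(t)$ equals $\varphi(z)e^{z_*z}$ at $t=f_3(z)$, where
$$z_*=\kappa_1+\kappa_2-\kappa_3 .$$
So $\varepsilon^{-2}M''(t)$ has the sign of $z_*-z$. Formula (3) below, the bound $|\nabla Y|\ge f_3'$, and dominated convergence show that $\varepsilon^{-2}M''(t)$ is continuous in $(\varepsilon,\rho,t)$ at this limit. Also, $q_p\to f_3(\Phi^{-1}(p))$.

Fix $p\ne\Phi(z_*)$, and take $\varepsilon>0$ small and $\rho<1$ close to one. A small increase in $C_{12}$ then violates (L) if $p>\Phi(z_*)$, and violates (U) if $p<\Phi(z_*)$. Such an increase is produced by a second factor with small positive loadings on inputs 1 and 2. The following choices give the lower bounds.

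| $(\kappa_1,\kappa_2,\kappa_3)$ | Conclusion |
|---|---|
| $(-\kappa,-\kappa,\kappa)$ | $s_-(\mathcal A_\kappa)\ge3\kappa$ |
| $(\delta,\delta,\kappa)$ with $\delta\downarrow0$ | $s_-(\mathcal R_\kappa)\ge s_-(\mathcal L_\kappa)\ge\kappa$ |
| $(\kappa,\kappa,\delta)$ with $\delta\downarrow0$ | $s_+(\mathcal R_\kappa)\ge s_+(\mathcal L_\kappa)\ge2\kappa$ |

### 5.2 Necessity of the Assumptions

Let $Y=W+\varepsilon(X_1+X_2)$, where $X_1$ and $X_2$ have finite index and are jointly independent of $W$. Suppose that $W$ has a density $p_W$ that is smooth and positive near its $p$-quantile $q$. Taylor expansion of the distribution function gives
$$q_p=q+\varepsilon\,\mathrm E(X_1+X_2)-\frac{\varepsilon^2}{2}\operatorname{Var}(X_1+X_2)\frac{p_W'(q)}{p_W(q)}+O(\varepsilon^3).$$
The variance is strictly increasing in $C_{12}$. Thus (L) fails for small $\varepsilon$ whenever $p_W'(q)<0$.

*Infinite index.* If $W$ is exponential, then (L) fails at every level, although all correlations are nonnegative.

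*One negative correlation.* Let $W=e^{\kappa Z_3}+e^{\kappa Z_4}$ with $C_{34}=-1$. Its density at $2\cosh(\kappa z)$, for $z>0$, is $\varphi(z)/(\kappa\sinh\kappa z)$, which has a negative derivative. So (L) fails at every level, however small $\kappa$ is. Each failure persists for $C_{34}$ slightly above $-1$.

*Gumbel inputs.* If $W$, $X_1$ and $X_2$ are Gumbel, then (L) fails at every $p>1/e$, the level of the mode. The 5% guarantee therefore cannot be extended to the median.

## 6 CONCLUSION

For portfolios with positive weights, nonnegative loadings and marginals of bounded shape index, deleting factors can only understate risk outside a central band of levels. The band does not depend on the size of the system. On the normal scale its half-width lies between $3\kappa$ and $13\kappa$, and equals $3\kappa$ for small $\kappa$. We have not determined whether $s_\pm(\mathcal A_\kappa)=3\kappa$ and $s_-(\mathcal L_\kappa)=\kappa$ for all $\kappa$, or whether every level up to $1/e$ is safe for Gumbel inputs.

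## REFERENCES

[1] S. Asmussen and L. Rojas-Nandayapa. 2008. Asymptotics of sums of lognormal random variables with Gaussian copula. *Statistics & Probability Letters* 78, 2709–2714.

[2] M. E. Bock, P. Diaconis, F. W. Huffer, and M. D. Perlman. 1987. Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics* 15, 387–395.

[3] C. Borell. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

[4] Y. Chen, K. C. Cheung, H. K. Ling, Q. Tang, and S. C. P. Yam. 2026. Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

[5] P. Embrechts, A. McNeil, and D. Straumann. 2002. Correlation and dependence in risk management: Properties and pitfalls. In *Risk Management: Value at Risk and Beyond*. Cambridge University Press, 176–223.

[6] A. Ehrhard. 1983. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 281–301.

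[7] P. Embrechts, J. Nešlehová, and M. V. Wüthrich. 2009. Additivity properties for Value-at-Risk under Archimedean dependence and heavy-tailedness. *Insurance: Mathematics and Economics* 44, 164–169.

[8] A. Gulisashvili and P. Tankov. 2016. Tail behavior of sums and differences of log-normal random variables. *Bernoulli* 22, 444–493.

[9] A. V. Kolesnikov and E. Milman. 2016. Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. arXiv:1601.02925.

[10] A. Müller. 2001. Stochastic ordering of multivariate normal distributions. *Annals of the Institute of Statistical Mathematics* 53, 567–575.

[11] R. L. Plackett. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

[12] D. Slepian. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

[13] V. N. Sudakov and B. S. Tsirelson. 1974. Extremal properties of half-spaces for spherically invariant measures. *Zapiski Nauchnykh Seminarov LOMI* 41, 14–24.

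[14] W. R. van Zwet. 1964. *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.

[15] W. Xie, C. Li, and P. Zhang. 2017. A factor-based Bayesian framework for risk analysis in stochastic simulations. *ACM Transactions on Modeling and Computer Simulation*.

[16] Y. Yu. 2016. On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. arXiv:1607.02689.

## 7 APPENDIX

### 7.1 Proof for Lemma 3.1 and Reduction to Regular Models

In a regular model, the derivatives of $Y$ and the function $1/|\nabla Y|$ grow at most exponentially. We use the divergence formula $\int_KDV=\int_{\partial K}V\cdot n$ for locally Lipschitz fields such that $V$ and $\nabla V$ have at most exponential growth. It follows by inserting cutoffs. The boundary integrals converge, as one sees by first taking $V=e^{c\sqrt{1+|x|^2}}\,n$ and using monotone convergence.

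Define $T\psi=D(\psi n/|\nabla Y|)$. The coarea and divergence formulas give
$$\frac{d}{dt}\int_K\psi=\int_{\partial K}\frac{\psi}{|\nabla Y|}=\int_KT\psi .$$
Hence
$$M''(t)=\int_{\partial K}\frac{T\omega}{|\nabla Y|}=\int_KT^2\omega . \tag{3}$$
Since $\nabla\log|\nabla Y|=Sn$, the middle expression is (1).

The normal density $\varphi_C$ satisfies Plackett's identity $\partial\varphi_C/\partial C_{ij}=\partial_i\partial_j\varphi_C$ [11]. Take $\chi\in C_c^\infty(\mathbb R)$ and put $\Psi(y)=\int_y^\infty\chi$. Integration by parts gives
$$\int\chi\,\frac{\partial G}{\partial C_{ij}}\,dt=\frac{\partial\,\mathrm E\Psi(Y)}{\partial C_{ij}}=\mathrm E[\Psi''(Y)\,\omega]=-\int\chi'M'\,dt=\int\chi M''\,dt .$$
Both $\partial G/\partial C_{ij}$ and $M''$ are continuous in $t$, so they agree. □

*Reduction.* To prove $s_-(\mathcal F)\le s$ for one of our classes, it suffices to prove the following statement.

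(∗) In every regular model with marginals in $\mathcal F$ and nonnegative correlations, $\gamma(K)\le\Phi(-s)$ implies $M''(t)\ge0$ for $\omega=f_1'f_2'$.

By relabeling, (∗) applies to every pair of indices. Since $G'>0$ on the range of $Y$, the implicit function theorem gives $\partial q_p/\partial C_{ij}=-M''(q_p)/G'(q_p)\le0$. Integrating along the segment from $C'$ to $C$ proves (L) for regular models.

For a general model, replace $C$ by $(1-\varepsilon)C+\varepsilon I$, do the same for $C'$, and mollify each $\log f_j'$ while keeping $f_j(0)$ fixed. These operations preserve (A) and each of the three classes. The approximating outputs converge in law to $Y$. The support of $Y$ is an interval, so all quantiles converge.

The same reduction applies to (U). Also, replacing $f_j(z)$ by $-f_j(-z)$ reflects the law of $Y$ and preserves the index. Therefore $s_-(\mathcal A_\kappa)=s_+(\mathcal A_\kappa)$.

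### 7.2 Proof for Lemma 3.2

We use the Gaussian isoperimetric theorem [3, 13]. If $\gamma(E)=\Phi(y)$, then the $\varepsilon$-neighborhood of $E$ has measure at least $\Phi(y+\varepsilon)$, and the Gaussian perimeter of $E$ is at least $\varphi(y)$.

**Lemma 7.1.** *Suppose that $\gamma(K)\le\Phi(-s)$ with $s\ge0$, and put $J=\varphi(s)/\Phi(-s)$. Let $\psi\ge0$ be locally Lipschitz on $K$, with $\psi$ and $\nabla\psi$ of at most exponential growth. Then*
$$\max\Big\{\int_K(s+r)\psi,\ \ J\int_K\psi\Big\}\le\int_{\partial K}\psi+\int_K|\nabla\psi| .$$

*Proof.* The $\varepsilon$-neighborhood of $\{x\in K:r>\varepsilon\}$ lies in $K$. This set therefore has measure at most $\Phi(-s-\varepsilon)$. If $E\subset K$ has measure $\Phi(-y)$, then $y\ge s$, and
$$\int_E(s+r)\le s\Phi(-y)+\int_0^\infty\min\{\Phi(-y),\Phi(-s-\varepsilon)\}\,d\varepsilon=\varphi(y).$$
Also $J\gamma(E)\le\varphi(y)$, because $\varphi(y)/\Phi(-y)$ is increasing. Both quantities are thus at most the perimeter of $E$.

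Apply this to the superlevel sets of $\psi\mathbf 1_K$ and integrate over the level. By the coarea formula, the perimeters integrate to $\int_{\partial K}\psi+\int_K|\nabla\psi|$. □

Put $b=(\nabla n)n$. Since $|n|=1$, we have $n^\top\nabla n=0$, and so $b\cdot n=0$. Direct differentiation gives
$$n\cdot\nabla H=n\cdot\nabla\operatorname{div}n-1-x\cdot b,\qquad Db=\operatorname{tr}\big((\nabla n)^2\big)+n\cdot\nabla\operatorname{div}n-x\cdot b .$$
Consequently,
$$D(Hn-b)=H^2-1-\operatorname{tr}\big((\nabla n)^2\big).$$
This is a form of the classical Bochner identity, which also underlies the Reilly formula used in [9].

Let $V=w\,[(H-2\zeta)n-b]$ and $Q=\frac12ng^\top+\nabla n$. Using $\nabla\zeta=-m$ and completing a square, we obtain
$$\frac{DV}{w}=\big(H-\zeta+\tfrac12g\cdot n\big)^2-\zeta^2-\zeta\,g\cdot n+2m\cdot n-1-\operatorname{tr}(Q^2).$$
Moreover, $\operatorname{tr}(Q^2)\le\|Q\|^2=\frac14|g|^2+\|\nabla n\|^2$. Discarding the square and integrating gives
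$$\int_{\partial K}w(H-2a)\ge\int_Kw\,\big[-\zeta^2-\zeta\,g\cdot n+2m\cdot n-1-\|Q\|^2\big].$$
Next apply Lemma 7.1 to $\psi=\zeta w$, whose gradient is $wu$. This gives
$$a\int_{\partial K}w\ge\int_Kw\,\big[\zeta^2+(s-a)\zeta-|u|\big].$$
Add the two inequalities. Substituting $\zeta\,g\cdot n=u\cdot n+m\cdot n$ and $1-m\cdot n=\frac12|n-m|^2$ yields (2). □

### 7.3 Proof for Theorem 3.3

The lower bound was proved in Section 5.1, so it remains to verify (∗).

**Basic estimates.** Evaluate the derivatives of $f_j$ at $\ell_j\cdot x$, and put
$$\kappa_j=f_j''/f_j',\qquad \nu_j=f_j'/|\nabla Y|,\qquad P=\nabla\log\omega .$$
Then $n=\sum_j\nu_j\ell_j$ and $S=\sum_j\kappa_j\nu_j\ell_j\ell_j^\top$. Since $0\le C_{ij}\le1$,
$$\|S\|^2=\sum_{i,j}\kappa_i\kappa_j\nu_i\nu_jC_{ij}^2\le\kappa^2\sum_{i,j}\nu_i\nu_jC_{ij}=\kappa^2 . \tag{4}$$
Thus $n$ is $\kappa$-Lipschitz, and $|n-m|\le\kappa r$. Both $n$ and $m$ are nonnegative combinations of the $\ell_j$, so $m\cdot n\ge0$ and $|n-m|\le\sqrt2$.

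We have $P=\kappa_1\ell_1+\kappa_2\ell_2$ when $\omega=f_1'f_2'$, and $P=0$ when $\omega=1$. For the weight $w$ in (1),
$$g=P-2Sn,\qquad |g|\le4\kappa,\qquad \tau\le3\kappa .$$
Using $\|\nabla n\|^2=\|S\|^2-|Sn|^2$, we also get
$$\|Q\|^2=\tfrac14|g|^2+\|\nabla n\|^2=\tfrac14|P|^2-P\cdot Sn+\|S\|^2\le4\kappa^2 . \tag{5}$$
Finally, $|u|\le\zeta|g|+1$ gives
$$R\le\zeta(|g|+g\cdot n)+|n-m|^2+\|Q\|^2\le\zeta(|g|+g\cdot n)+\sqrt2\,\kappa r+\|Q\|^2 . \tag{6}$$

**Part (i).** Take $s=13\kappa$ and $a=3\kappa$. By (5) and (6),
$$R\le8\kappa\zeta+\sqrt2\,\kappa r+4\kappa^2\le10\kappa\zeta=(s-a)\zeta .$$
Lemma 3.2 gives $\int_{\partial K}w(H-3\kappa)\ge0$. Since $\tau\le3\kappa$, statement (∗) follows.

**Part (ii).** We treat $\omega=1$ as well, for use in Section 7.5. Put
$$\alpha_j=\ell_j\cdot n=\sum_iC_{ij}\nu_i\in(0,1],\qquad \mu_j=\nu_j\alpha_j .$$
Then $\sum_j\mu_j=1$ and $Sn=\sum_j\kappa_j\mu_j\ell_j$. Define a number $N$ and a probability vector $\pi$ as follows:

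- if $\omega=f_1'f_2'$, let $N=3$ and $\pi_j=(\mu_j+\mathbf 1\{j\le2\})/3$;
- if $\omega=1$, let $N=1$ and $\pi_j=\mu_j$.

Set
$$\bar\ell=\sum_j\pi_j\ell_j,\qquad \beta=1-|\bar\ell|^2=\sum_{i,j}\pi_i\pi_j(1-C_{ij})\in(0,1].$$
Then
$$\tau\le N\kappa\,n\cdot\bar\ell\le N\kappa\sqrt{1-\beta}\le N\kappa(1-\beta/2). \tag{7}$$

**Lemma 7.2.** *There is a universal constant $c_0>0$ such that, if $\kappa\le1/100$, $0\le s\le1$ and $\gamma(K)\le\Phi(-s)$, then*
$$\int_{\partial K}w(H-s)\ge-c_0\kappa^2\int_{\partial K}w\beta .$$

*Proof.* The letter $c$ denotes universal constants.

*Step 1: $\beta$ controls the variation of $n$.* We have
$$\mu_j=\frac{f_j'\sum_iC_{ij}f_i'}{\sum_{i,l}C_{il}f_i'f_l'} .$$
All terms are nonnegative, and each $\log f_i'$ is $\kappa$-Lipschitz in $x$. Hence $\log\mu_j$ and $\log\pi_j$ are $4\kappa$-Lipschitz, and $\log\beta$ is $8\kappa$-Lipschitz.

Let $v_j=\ell_j\cdot\bar\ell\in[0,1]$. Then $C_{ij}-v_iv_j\le C_{ij}(1-v_iv_j)\le C_{ij}(2-v_i-v_j)$. Since $\mu_j\le3\pi_j$,
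$$1-(n\cdot\bar\ell)^2=\sum_{i,j}\nu_i\nu_j(C_{ij}-v_iv_j)\le2\sum_j\mu_j(1-v_j)\le6\beta .$$
As $0\le n\cdot\bar\ell\le1$, it follows that
$$\sum_j\pi_j|\ell_j-n|^2=2(1-n\cdot\bar\ell)\le12\beta . \tag{8}$$
Now $\nabla n=\sum_j\kappa_j\nu_j(\ell_j-\alpha_jn)\ell_j^\top$ and $|\ell_j-\alpha_jn|\le|\ell_j-n|$. Therefore
$$\|\nabla n\|^2\le\kappa^2\sum_{i,j}\nu_i\nu_jC_{ij}|\ell_i-n||\ell_j-n|\le\kappa^2\sum_j\mu_j|\ell_j-n|^2\le36\kappa^2\beta . \tag{9}$$
Integrating along the segment to the nearest boundary point gives
$$|n-m|\le6\kappa re^{4\kappa r}\sqrt\beta . \tag{10}$$

*Step 2: a better extension of the weight.* For $x\in K$, put $x'=x+r(x)n(x)$ and $\tilde w(x)=w(x')$. Then $\tilde w=w$ on $\partial K$, and almost everywhere
$$\tilde g:=\nabla\log\tilde w=\big(I-mn^\top+r(\nabla n)^\top\big)\,g(x').$$
In particular, $|\tilde g|\le4\kappa(2+\kappa r)$. Since $r$ grows at most linearly, $\tilde w$ is admissible in Lemma 3.2.

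The vector $g(x')$ is a linear combination of the $\ell_j$. Its $j$th coefficient has absolute value at most $6\kappa\pi_j(x')\le6\kappa e^{4\kappa r}\pi_j(x)$. Also,
$$|(I-mn^\top)\ell_j|=|\ell_j-\alpha_jm|\le|\ell_j-n|+|n-m| .$$
By (8)–(10) and the Cauchy–Schwarz inequality,
$$|\tilde g|\le c\kappa(1+r)e^{8\kappa r}\sqrt\beta .$$

Apply Lemma 3.2 to $\tilde w$ with $a=s$. Since $|u|\le(1+|u|^2)/2$,
$$|u|+u\cdot n\le\tfrac12|u+n|^2=\tfrac12|\zeta\tilde g+n-m|^2 .$$
Hence $R\le c\kappa^2(1+r)^4e^{16\kappa r}\beta\le c\kappa^2e^r\beta$. With $\psi=\tilde w\beta$, we conclude that
$$\int_{\partial K}w(H-s)\ge-c\kappa^2\int_K\psi e^r . \tag{11}$$

*Step 3: return to the boundary.* We have $|\nabla\log\psi|\le16\kappa+4\kappa^2r\le(1+r)/4$. Also $J\ge\sqrt{2/\pi}>3/4$. Averaging the two inequalities of Lemma 7.1 therefore gives $\int_K\psi\le8\int_{\partial K}\psi$.

The first inequality of that lemma, applied to $\psi e^r$, gives
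$$\int_K\psi e^r\,\frac{3r-5}{4}\le\int_{\partial K}\psi .$$
The fraction is at least 1 for $r\ge3$, and at least $-5/4$ everywhere. Thus
$$\int_K\psi e^r\le\int_{\partial K}\psi+\tfrac94e^3\int_K\psi\le c\int_{\partial K}w\beta .$$
Together with (11), this proves the lemma. □

Set $\kappa_0=\min\{1/100,\,1/(2c_0)\}$. Suppose that $\kappa\le\kappa_0$ and $\gamma(K)\le\Phi(-N\kappa)$. By (7) and Lemma 7.2 with $s=N\kappa$,
$$M''(t)\ge\Big(\frac{N\kappa}{2}-c_0\kappa^2\Big)\int_{\partial K}w\beta\ge0 . \tag{12}$$
The case $N=3$ is (∗) with $s=3\kappa$. □

### 7.4 Proof for Theorem 3.4

**Part (i).** For right-skewed marginals, all $\kappa_j\ge0$. Then $P\cdot n\ge0$, so $\tau\le\kappa$. Lemma 7.2 with $s=\kappa+c_0\kappa^2$, together with $\beta\le1$, gives (∗).

For the upper tail, reflect the model. Then all $\kappa_j\le0$, so $n\cdot Sn\le0$ and $\tau\le2\kappa$. Take $s=2\kappa+c_0\kappa^2$. The lower bounds were proved in Section 5.1.

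**Part (ii).** Here $0\preceq S\preceq\kappa I$. Both $P$ and $Sn$ are nonnegative combinations of the $\ell_j$, so $P\cdot Sn\ge0$. Consequently,
$$|g|\le2\sqrt2\,\kappa,\qquad \|Q\|^2\le2\kappa^2,\qquad |g+\kappa n|\le|P|+|(2S-\kappa I)n|\le3\kappa .$$
Write $u=\zeta(g+\kappa n)+(n-m)-(1+\kappa\zeta)n$. For a unit vector $e$, put $y=|e+n|$, so that $(e+n)\cdot n=y^2/2$. Then
$$|u|+u\cdot n=\max_{|e|=1}(e+n)\cdot u\le\max_{y\ge0}\Big[(3\kappa\zeta+\kappa r)y-\frac{1+\kappa\zeta}{2}y^2\Big].$$
Therefore
$$R\le\frac{(3\kappa\zeta+\kappa r)^2}{2(1+\kappa\zeta)}+\frac{\kappa^2r^2}{2}+2\kappa^2 . \tag{13}$$

Take $\kappa=0.38$, $s=1.64$ and $a=0.7$. Then $|g|\le1.08$ and $J\ge2.05$. Lemma 7.1, applied to $w$ and to $rw$, gives
$$\int_{\partial K}w\ge0.97\int_Kw,\qquad \int_Kw\,(r^2+0.56r-1)\le0 .$$
Since $\tau\le a-0.32$, Lemma 3.2 yields
$$M''(t)\ge\int_Kw\,\big[0.94\zeta-R+0.32\cdot0.97+0.4(r^2+0.56r-1)\big].$$
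By (13), the bracket is at least
$$0.27+1.16r+0.32r^2-\frac{(0.8+1.52r)^2}{2.53+0.76r}=\frac{0.0431+r\,(0.708-0.6192r+0.2432r^2)}{2.53+0.76r}.$$
The quadratic in parentheses has negative discriminant, so this is positive for $r\ge0$. This proves (∗). Finally, $\Phi(-1.64)>0.05$. □

### 7.5 Proof for Theorem 3.5

The lower bounds were proved in Section 5.1. Write $f_j(z)=A_je^{\sigma_jz}$, with $A_j>0$ and $0<\sigma_j\le\kappa$. Then $\omega=f_1'f_2'$ is a positive multiple of $e^{v\cdot x}$, where $v=\sigma_1\ell_1+\sigma_2\ell_2$. Hence $M$ is a positive multiple of
$$G_v(t)=\int_Ke^{v\cdot x-|v|^2/2}=\gamma\{x:Y(x+v)\le t\}.$$
This is the distribution function of another lognormal portfolio, with the same volatilities and correlations.

**Part (i).** Ehrhard's inequality [6] states that, for nonempty convex sets $E_0,E_1$ and $0<\lambda<1$,
$$\Phi^{-1}\big(\gamma((1-\lambda)E_0+\lambda E_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(E_0))+\lambda\Phi^{-1}(\gamma(E_1)),$$
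whenever the right side is defined. Since $Y$ is convex, $\xi=\Phi^{-1}\circ G_v$ is concave on $(0,\infty)$.

By the Neyman–Pearson lemma, a half-space minimizes $\int_Ke^{v\cdot x}$ among sets of given measure. Thus
$$\xi(t)\ge\Phi^{-1}(G(t))-|v|\ge\Phi^{-1}(G(t))-2\kappa .$$
If $G(t)\ge\Phi(2\kappa)$, then $\xi(t)\ge0$, and so
$$G_v''=\varphi(\xi)\,\big(\xi''-\xi\,(\xi')^2\big)\le0 .$$
The reduction in Section 7.1 now gives (U). This argument did not use the signs of the correlations.

**Part (ii).** Nonnegative correlations give $v\cdot\ell_j\ge0$ for every $j$, so $G_v\le G$. It therefore suffices to show that, for every regular lognormal portfolio in this class with nonnegative correlations, $G(t)\le\Phi(-s)$ implies $G''(t)\ge0$. This is the case $\omega=1$ of (1).

For $\kappa\le\kappa_0$ and $s=\kappa$, it is (12) with $N=1$.

For general $\kappa$, take $s=3\kappa$ and $a=\kappa$. Here $P=0$, so $\tau\le\kappa$, $\|Q\|^2\le\kappa^2$ and $|g+\kappa n|\le\kappa$. The last inequality gives
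$$|g|+g\cdot n\le|g|-\frac{|g|^2}{2\kappa}\le\frac\kappa2 .$$
By (6),
$$R\le\frac{\kappa\zeta}{2}+\sqrt2\,\kappa r+\kappa^2\le2\kappa\zeta=(s-a)\zeta .$$
Lemma 3.2 and (1) give $G''(t)\ge0$. □
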